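# The Auction Algorithm: Termination and Complexity from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main results on Bertsekas's auction algorithm. Consider an assignment problem with $N$ persons, $N$ objects and $A$ admissible pairs, for which a complete assignment exists. One identity for the dual cost shows that the algorithm ends within $N\varepsilon$ of optimality. It also shows that each object receives bids in at most $\lceil N+g/\varepsilon\rceil$ iterations, where $g$ is the duality gap of the initial prices. For integer values of magnitude at most $C$, we deduce the bound $O(NA\log(NC))$ for scaled implementations whose price increments are multiples of $\varepsilon$. The proof uses neither a limiting argument nor alternating paths.

## 1. Introduction

Auction methods solve the assignment problem by putting prices on the objects and letting unassigned persons compete for them, each bid raising a price by at least some $\varepsilon>0$. For problems that have a complete assignment, Bertsekas [1] gives three guarantees. The algorithm terminates. Its output is within $N\varepsilon$ of optimal. Finally, for integer values, a suitable scaled implementation finds an optimal assignment in $O(NA\log(NC))$ operations.

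The second guarantee follows by adding $N$ inequalities. The other two are usually proved by separate arguments. Termination is obtained in [1], [2] by assuming an infinite run, isolating the persons and objects that stay active forever, and showing that their numbers contradict feasibility. This gives no bound on the length of a run.

The complexity estimate is stated in [1] without proof and is established in [3], [4], by methods related to those of Goldberg and Tarjan [5]. The central step constructs an alternating path between the current assignment and a complete one, and estimates the price changes along it. Such paths also underlie the analyses in [6], [7], and the simplified analysis of Khosla and Anand [8]. A direct comparison with an unassigned object suffices for the unscaled algorithm when all pairs are admissible [7], [9], but this covers neither sparse problems nor scaling.

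We show that the addition which proves near-optimality can replace both the infinite run and the path. We carry it out for the current *partial* assignment, once at the initial prices and once at the current prices, and subtract. This bounds the number of bids in terms of the initial duality gap. Termination follows because that gap is finite. Scaling is efficient because each subproblem leaves a small gap for the next.

The closest earlier argument is that of Gabow and Tarjan [10]. For their Hungarian-type algorithm, they compare the current matching with an optimal one by summing dual constraints, and so bound the number of free vertices times their dual change. Related estimates appear in [6], [11]. Our key inequality is of the same kind, and we do not claim that idea. Our contribution is to derive it for every run of the auction, from arbitrary prices, and to base the whole analysis on it. The lists used to find best objects are an additive version of those of Zheng and Henzinger [12], and are related to the current-arc technique of [5]. The proof of Proposition 1 is essentially that of [1].

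Section 2 describes the algorithm. Section 3 proves near-optimality and termination for all the bids allowed in [1], in both the Jacobi and Gauss-Seidel versions. Section 4 completes the proof of the three guarantees by giving a scaled implementation. Section 5 extends the results to other bidding conventions. As in [1], the time bound concerns particular implementations. We do not treat the asynchronous variant outlined informally there. No outside result is used in the proofs.

## 2. The Problem and the Auction

There are $N$ persons and $N$ objects. Person $i$ may take any object $j$ in a set $A(i)$, and gives it a real value $a_{ij}$. Put $A=\sum_i|A(i)|$ and $C=\max|a_{ij}|$. An *assignment* $S$ is a set of admissible pairs $(i,j)$ in which no person or object is repeated. Its value is $a(S)=\sum_{(i,j)\in S}a_{ij}$, and it is *complete* if $|S|=N$. **We assume throughout that a complete assignment exists**, and write $a^*$ for the largest value of one.

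For a price vector $p\in\mathbb R^N$, define the *profit margins*, the *slacks* and the *dual cost* by

$$
\pi_i(p)=\max_{j\in A(i)}\{a_{ij}-p_j\},\qquad
s_{ij}(p)=\pi_i(p)+p_j-a_{ij},\qquad
q(p)=\sum_i\pi_i(p)+\sum_jp_j. \tag{1}
$$

Slacks are nonnegative. An object attaining the maximum in (1) is *best* for $i$. We say that $S$ and $p$ satisfy *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if $s_{ij}(p)\le\varepsilon$ for all $(i,j)\in S$.

Fix $\varepsilon>0$. The algorithm starts from any prices $p^0$ and any assignment satisfying $\varepsilon$-CS with them, for example the empty one. It repeats the following two phases until the assignment is complete.

**Bidding Phase:** A nonempty set of unassigned persons is selected: all of them in the Jacobi version, and one in the Gauss-Seidel version. Each selected person $i$ chooses a best object $j$ and bids for it a real number $b$ with

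$$
p_j+\varepsilon\;\le\; b\;\le\; a_{ij}-w+\varepsilon,
\qquad\text{where } w=\max_{k\in A(i),\,k\ne j}\{a_{ik}-p_k\}. \tag{2}
$$

Here $w=-\infty$ if $A(i)=\{j\}$. Since $j$ is best, the range (2) is nonempty. Its endpoints are the *minimal* and *maximal* bids. (Infinite bids are covered in Section 5.)

**Assignment Phase:** Each object that received a bid goes to a highest bidder, whose bid becomes its price. Its former owner, if any, becomes unassigned.

## 3. Optimality and Termination

We need three facts, all immediate from these rules.

a) A price rises by at least $\varepsilon$ in an iteration in which its object receives a bid, and is otherwise unchanged. Hence profit margins never increase.

b) An unassigned object has its initial price, since an object has an owner from its first bid onward.

c) $\varepsilon$-CS is preserved. If $i$ wins $j$ with the bid $b$, then $a_{ij}-b\ge w-\varepsilon$ by (2), while every other object yields $i$ a profit of at most $w$. For a pair that stays in the assignment, the price is unchanged and the profit margin does not increase.

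Now take any assignment $S$ and any prices $p$. Grouping the terms of $q(p)$ according to the pairs of $S$ gives the identity

$$
q(p)=a(S)+\sum_{(i,j)\in S}s_{ij}(p)
+\sum_{i\text{ unassigned}}\pi_i(p)
+\sum_{j\text{ unassigned}}p_j. \tag{3}
$$

When $S$ is complete, the last two sums are empty. Taking $S$ optimal, we get $q(p)\ge a^*$ for every $p$. Taking the final $S$ and $p$ of the algorithm and using c), we get $q(p)\le a(S)+N\varepsilon$. This proves the first result.

**Proposition 1:** If the algorithm terminates with $S$ and $p$, then

$$
a(S)\le a^*\le q(p)\le a(S)+N\varepsilon. \tag{4}
$$

In particular, $S$ is optimal if the values are integers and $\varepsilon<1/N$.

The same identity bounds the length of the run. Let $g=q(p^0)-a^*$ be the *initial gap*, and let $K$ be any integer with

$$
K\ge N+g/\varepsilon. \tag{5}
$$

**Proposition 2:** At the start of any iteration, with current prices $p$, every unassigned person $i$ satisfies

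$$
\pi_i(p^0)-\pi_i(p)\le(K-1)\varepsilon. \tag{6}
$$

Each object receives bids in at most $K$ iterations. Hence the algorithm terminates, after at most $KN$ iterations and $KA$ bids.

**Proof:** Write (3) for the current assignment $S$ at $p^0$ and at $p$, and subtract. The terms $a(S)$ cancel, and by b) so do the prices of the unassigned objects. Thus

$$
\begin{aligned}
\sum_{i\text{ unassigned}}\bigl[\pi_i(p^0)-\pi_i(p)\bigr]
&=q(p^0)-q(p)+\sum_{(i,j)\in S}\bigl[s_{ij}(p)-s_{ij}(p^0)\bigr]\\
&\le g+(N-1)\varepsilon\;\le\;(K-1)\varepsilon,
\end{aligned}
$$

because $q(p)\ge a^*$, $s_{ij}(p)\le\varepsilon$, $s_{ij}(p^0)\ge0$ and $|S|\le N-1$. By a), every term on the left is nonnegative, so (6) follows.

If $i$ now bids for $j$, then $\pi_i(p)=a_{ij}-p_j$ and $\pi_i(p^0)\ge a_{ij}-p_j^0$. So (6) gives $p_j-p_j^0\le(K-1)\varepsilon$. By a), object $j$ has received bids in at most $K-1$ earlier iterations. **Q.E.D.**

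## 4. Scaled Implementation

We count arithmetic operations, comparisons and integer parts at unit cost. It remains to find best objects without scanning $A(i)$ at every bid. Inequality (6) makes this easy, since each person can list in advance all the profits at which it could ever bid.

**Proposition 3:** Given an integer $K$ satisfying (5), the Jacobi and Gauss-Seidel versions with minimal bids can be executed in $O(KA)$ operations.

**Proof:** Every price remains congruent to its initial value modulo $\varepsilon$. Give person $i$ the list of all *entries* $(j,v)$ with

$$
j\in A(i),\qquad v\equiv a_{ij}-p_j^0\pmod\varepsilon,\qquad
\pi_i(p^0)-K\varepsilon<v\le\pi_i(p^0), \tag{7}
$$

in order of nonincreasing $v$. The list consists of $K$ blocks with one entry per object, each block being the previous one lowered by $\varepsilon$. Only the first block needs sorting. Since $|A(i)|\le N\le K$, even insertion sort builds the list in $O(K|A(i)|)$ operations.

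Call $(j,v)$ *outdated* if $v>a_{ij}-p_j$. By a), an outdated entry stays outdated. Person $i$ keeps a pointer, initially at the head of the list. To bid, it advances the pointer past outdated entries, and chooses the object of the entry $(j,v)$ at which it stops.

To see that this works, let $k$ be a best object. By (6), the pair $(k,\pi_i(p))$ is in the list. It is not outdated, so it has not been passed. Hence the pointer does stop, and

$$
a_{ij}-p_j\ge v\ge\pi_i(p),
$$

so $j$ is best.

The pointers advance at most $KA$ times in all. Keeping a list of the unassigned persons, we do the remaining work in constant time per bid, and there are at most $KA$ bids. **Q.E.D.**

For $p^0=0$ we have $q(0)\le NC$ and $a^*\ge-NC$, so $g\le2NC$. Proposition 3 therefore gives the bound $O(NA(1+C/\varepsilon))$ without scaling.

Suppose now that the values are integers, and assume $N\ge2$ and $C\ge1$ to exclude trivial cases. We use the *$\varepsilon$-scaling* procedure of [1]. Fix $\theta>1$, and take $\Delta$ within constant factors of $NC$. Multiply all values by $N+1$, and run the auction with

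$$
\varepsilon(k)=\max\{1,\Delta/\theta^k\},\qquad k=0,1,\dots,
$$

stopping after the first run with $\varepsilon(k)=1$. The first run starts from zero prices, and each later run starts from the final prices of its predecessor. A run may start with the empty assignment, or retain the pairs that satisfy its $\varepsilon$-CS condition.

**Proposition 4:** For integer values, $\varepsilon$-scaling with minimal bids, implemented as in Proposition 3, finds an optimal assignment in $O(NA\log(NC))$ operations.

**Proof:** In the first run, $g\le2N(N+1)C=O(N\varepsilon(0))$. In each later run, (4) gives

$$
g\le N\varepsilon(k-1)\le\theta N\varepsilon(k).
$$

Thus (5) holds in every run with a known $K=O(N)$, and each of the $O(\log(NC))$ runs costs $O(NA)$. The last assignment is within $N$ of optimal by (4). All values are multiples of $N+1$, so it is optimal. **Q.E.D.**

## 5. Other Bidding Conventions

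The proof of the three guarantees is complete. Since [1] recommends maximal bids, we add that the same lists support them. Define the *rounded maximal bid* as

$$
b=p_j+\varepsilon\left(1+\left\lfloor\frac{\pi_i(p)-w}{\varepsilon}\right\rfloor\right). \tag{8}
$$

It is the largest bid in (2) whose increment is a multiple of $\varepsilon$, and it satisfies $b>a_{ij}-w$. A person with only one admissible object needs no list, and may use any positive multiple of $\varepsilon$ as the increment.

**Proposition 5:** Propositions 3 and 4 also hold with the bids (8).

**Proof:** Prices keep their residues modulo $\varepsilon$, so we may use the lists (7). We maintain the property that all passed entries are outdated at the start of each iteration. A best object $j$ is then found as before.

To find $w$, continue advancing the pointer to the first entry $(k,v)$ that has $k\ne j$ and is not outdated. Let $k'\ne j$ attain $w$ in (2). The pair $(k',w)$, if it is in the list, cannot be passed. There are two cases.

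- The pointer stops at $(k,v)$. Then $w\ge a_{ik}-p_k\ge v$, so $(k',w)$ is in the list. It has not been passed, so $w=v$.
- The pointer leaves the list. Then $w\le\pi_i(p^0)-K\varepsilon$, and we compute $w$ by scanning $A(i)$.

In both cases, every entry $(j,v')$ just passed has $v'\ge w$. Whoever wins $j$, its new price is at least $b>a_{ij}-w$, so these entries become outdated. This restores the property.

In the second case the whole list becomes outdated. A bidder always has an entry that is not outdated, so person $i$ never bids again in this run. The scans therefore add only $O(A)$ operations to a run. **Q.E.D.**

Exact maximal bids are obtained by rounding the values instead, which amounts to *cost scaling*. After multiplying the integer values by $N+1$, let $\varepsilon$ run through the powers of 2, from the least one that is at least $(N+1)C$ down to 1. In each run use the values $\varepsilon\lfloor a_{ij}/\varepsilon\rfloor$. Start from zero prices, and begin each later run with the previous prices and the empty assignment. Values and prices are then multiples of $\varepsilon$, so (8) equals the maximal bid whenever $|A(i)|\ge2$.

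**Proposition 6:** For integer values, this procedure finds an optimal assignment in $O(NA\log(NC))$ operations.

**Proof:** In the first run the values have magnitude at most $\varepsilon$, so $g\le2N\varepsilon$. A run with parameter $2\varepsilon$ ends with a gap of at most $2N\varepsilon$, by (4). The next run raises each value by $0$ or $\varepsilon$, which raises $q(p)$ by at most $N\varepsilon$ and does not lower $a^*$. Thus $g\le3N\varepsilon$, and Proposition 5 applies with $K=4N$ in each of the $O(\log(NC))$ runs. The last run has $\varepsilon=1$ and unrounded values, so its output is optimal as in Proposition 4. **Q.E.D.**

Finally, Propositions 1 and 2 remain valid if the bid $+\infty$ is allowed when $w=-\infty$, with the initial prices still finite. Call a pair created by such a bid *forced*. By induction, each forced pair $(i,j)$ belongs to every complete assignment, because all other objects of $A(i)$ lie in earlier forced pairs. Every person outside the forced pairs therefore has an admissible object of finite price, and forced pairs are never broken. At the current prices, let a forced pair have slack zero and contribute $a_{ij}$ to $q(p)$ in place of $\pi_i(p)+p_j$. Then (3) holds for the current assignment and for every complete assignment, and both proofs apply unchanged.
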